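# Maximal margin classification for matrix norms: the exceptional role of the Schatten 2- and 4-norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal margin classifier of Hein, Bousquet and Schölkopf works in any metric space, but for a norm on $d\times d$ matrices their capacity bound requires about $d^2$ examples. We determine which unitarily invariant norms can be replaced by a metric that requires only polylogarithmically many. Capacity is measured on all balls, relative to their radius, and the answer is sharp up to a factor $d^{\varepsilon}$ in the distortion. A sublogarithmic sample size allows only the Frobenius norm. A logarithmic one also allows the Schatten 4-norm and its combinations with the Frobenius norm. No higher power of $\log d$ allows anything further. In particular, no metric with polylogarithmic sample size approximates the nuclear norm essentially better than the Frobenius norm does. We also show that the trace distance and the Bures distance between $N$-qubit states need $N^{\Omega(\log N/\log\log N)}$ examples at a constant margin, and exponentially many at an inverse polynomial margin.

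*Key words:* Classification, maximum margin, Rademacher averages, Schatten norms, embedding, locally decodable codes.

## 1 Introduction

Many kinds of data are matrices, for instance covariance descriptors, linear systems and quantum states. A natural distance between such objects does not depend on the choice of orthonormal bases. The Frobenius distance has this property and is Hilbertian, so the Support Vector Machine (SVM) applies to it. Often, however, the meaningful distance is a different one, such as that of the nuclear norm.

Hein, Bousquet and Schölkopf [10] constructed a maximal margin classifier for any metric. Its decision functions are linear combinations of distances, and the LP machine of Graepel *et al.* [8] is a finite version of it. They bounded its capacity by the covering numbers of the input space, and left open how it compares with the SVM, whose bound involves only the radius of the data. Ashlagi *et al.* [4] showed that a guarantee valid in all metric spaces exists only for margins of at least a third of the diameter. For smaller margins the geometry matters, and one has to ask which distances can be used without paying for the dimension.

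We answer this question for unitarily invariant norms on $d\times d$ matrices. We allow the data to be mapped first, by any nonlinear map, into any metric space. We then determine, up to a factor $d^\varepsilon$, the least distortion that this map must have if the classifier is to generalize from polylogarithmically many examples on every ball.

There are two basic cases. The Frobenius norm needs a bounded number of examples, and the Schatten 4-norm needs $\Theta(\log d)$. Up to the factor $d^\varepsilon$, nothing improves on combinations of these two until the sample size exceeds $(\log d)^{c\log\log d/\log\log\log d}$. For the nuclear norm this forces distortion $d^{1/2-\varepsilon}$, although on diagonal matrices the same norm has a dimension-free bound.

The exponent 4 has a simple explanation. In the expansion of $\operatorname{tr}(A-B)^4$, the matrices alternate at most twice, whereas $\operatorname{tr}(A-B)^6$ contains $\operatorname{tr}ABABAB$. One can regard $A$ as a codeword and each alternation as a query to it. Locally decodable codes with two queries have exponential length [11], while three queries permit subexponential length [6].

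The same construction applies to quantum states. Aaronson [1] showed that the measurement probabilities of $N$-qubit states have fat-shattering dimension $O(N/\gamma^2)$. We prove that no polynomial bound holds for trace distances or Bures distances, even at a constant margin. We do not determine the exact sample size in that regime.

Several ingredients come from earlier work. Briët, Naor and Regev [5] used locally decodable codes to show that certain tensor products fail cotype. Li and Woodruff [14] used the spectra of cycles in streaming lower bounds for Schatten norms, where all even exponents are exceptional. Averaging a nonlinear embedding over translations goes back at least to [2], and underlies the sketching lower bound for the nuclear norm in [3]. Our extraction of exponents from tensor powers is in the spirit of Krivine's theorem [12]. To our knowledge, neither the classification nor the superlogarithmic capacity bounds were known.

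Section 2 gives the setting and the main theorem. Section 3 contains the upper bounds. In Section 4 we turn codes into sets of matrices that are hard to classify, and in Section 5 we prove the main theorem.

## 2 The general approach

We study the procedure

$$(\text{matrices},\|\cdot\|)\xrightarrow{\ \text{distortion }D\ }(\mathcal X,\rho)\longrightarrow\text{maximal margin classification from distances}.$$

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

### 2.1 First step: changing the metric

Let $M_d$, $d\ge2$, be the space of real or complex $d\times d$ matrices. In the real case, unitary means orthogonal. A norm is *unitarily invariant* if $\|uxv\|=\|x\|$ for all unitaries $u,v$. Such a norm is a symmetric, monotone function of the singular values. The Schatten norm $\|x\|_p$ is their $\ell_p$-norm, so $p=1$ gives the nuclear norm and $p=2$ the Frobenius norm. We also need the norms

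$$N_\lambda(x)=\left(\|x\|_4^4+\lambda^4\|x\|_2^4\right)^{1/4},\qquad 0\le\lambda\le1 .$$

A map $\Phi$ into a metric space $(\mathcal X,\rho)$ has *distortion* at most $D$ if, after rescaling $\rho$,

$$\|x-y\|\le\rho(\Phi x,\Phi y)\le D\|x-y\| .$$

For two norms, the distortion of the identity is $\operatorname{dist}(N,N')=\max(N/N')\cdot\max(N'/N)$.

### 2.2 Second step: classification from distances

Let the input space be a ball $U\subset\mathcal X$ with center $o$ and radius $R$. The classifier of [10] embeds $y\in U$ as the function $\rho(\cdot,y)-\rho(\cdot,o)$ in $C_b(U)$. By equation (13) of that paper, the Rademacher average of the unit ball of classifiers on $y_1,\dots,y_n\in U$ is

$$\widehat R_n=E_\sigma\sup_{x\in U}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(\rho(x,y_i)-\rho(x,o)\big)\Big| ,$$

where $\sigma$ is uniform on $\{\pm1\}^n$.

**Definition 1** *Let $r_n(\rho)$ be the supremum of $\widehat R_n/R$ over all balls and samples. The sample size $m_\rho(\gamma)$ is the least $m$ such that $r_n(\rho)\le\gamma$ for all $n\ge m$.*

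Upper bounds on $r_n$ give the usual margin bounds. Lower bounds constrain every learning algorithm, for the following reason. A class bounded by 1 has $L_2$ covering numbers at scale $t$ of at most $(2/t)^{C\operatorname{fat}(ct)}$, where $\operatorname{fat}$ is the fat-shattering dimension [15]. Hence $r_n(\rho)>\gamma$ implies that $c\gamma^2n/\log(2/\gamma)$ points of some ball are shattered at scale $c\gamma R$. The class of classifiers is convex and symmetric, so it realizes every labeling of these points with margin $c\gamma R$.

For any norm on $M_d$, the entropy bound of [10] gives $m(\gamma)\le Cd^2/\gamma^2$.

### 2.3 The main result

Put

$$L(d)=\exp\Big(c_0\frac{(\log\log d)^2}{\log\log\log d}\Big),$$

with an absolute constant $c_0>0$ fixed in Lemma 2. This function grows faster than every power of $\log d$.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\|\cdot\|$ be a unitarily invariant norm on $M_d$ whose unit ball embeds with distortion $D$ into a metric space $(\mathcal X,\rho)$.*

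*(a) If $m_\rho(\gamma)\le\frac\varepsilon2\log_2d$, then $\operatorname{dist}(\|\cdot\|,\|\cdot\|_2)\le Dd^{\varepsilon}$.*

*(b) If $m_\rho(\gamma)\le L(d)$, then $\operatorname{dist}(\|\cdot\|,N_\lambda)\le Dd^{\varepsilon}$ for some $\lambda\in[0,1]$.*

*Conversely, for all $\gamma\in(0,1)$ and all $d$, the Frobenius distance has $m(\gamma)\le C\gamma^{-2}$, and the distance of every $N_\lambda$ has $m(\gamma)\le C\gamma^{-24}\log(d/\gamma)$.*

For the Schatten norms the optimal distortion is explicit. Define

$$\kappa_p=\begin{cases}\frac1p-\frac12,&1\le p\le2,\\[2pt] 4\big(\frac1p-\frac14\big)\big(\frac12-\frac1p\big),&2\le p\le4,\\[2pt] \frac14-\frac1p,&4\le p\le\infty.\end{cases}$$

**Corollary 1** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for large $d$, every embedding of the unit ball of $(M_d,\|\cdot\|_p)$ into a metric space with $m_\rho(\gamma)\le L(d)$ has distortion at least $d^{\kappa_p-\varepsilon}$. Distortion $d^{\kappa_p+o(1)}$ is attained by one of the norms $N_\lambda$.*

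Since $\kappa_p$ vanishes only at 2 and 4, the Schatten $p$-distance itself has polylogarithmic sample size for every fixed $\gamma$ if and only if $p\in\{2,4\}$. By part (a) of Theorem 1, the order $\log d$ is exact for $p=4$ and small fixed $\gamma$.

## 3 Metrics of small capacity

For a function $G$ on pairs of points of a ball and a fixed sample, we write

$$\mathcal R(G)=E_\sigma\sup_x\Big|\frac1n\sum_i\sigma_iG(x,y_i)\Big| .$$

We use two standard estimates. For vectors $z_i$ in a Hilbert space and matrices $T_i$ of size $d_1\times d_2$,

$$E\Big\|\frac1n\sum_i\sigma_iz_i\Big\|\le\frac{\max_i\|z_i\|}{\sqrt n},\tag{1}$$

$$E\Big\|\frac1n\sum_i\sigma_iT_i\Big\|_\infty\le\sqrt{\frac{2\log(d_1+d_2)}n}\,\max_i\|T_i\|_\infty .\tag{2}$$

The second follows from [17, Theorem 4.1.1].

### 3.1 Hilbertian metrics

**Proposition 1** *If $\rho$ is Hilbertian, or more generally if $\sqrt\rho$ is, then $r_n(\rho)\le3/\sqrt n$.*

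**Proof** The square root of a Hilbertian metric is Hilbertian [16]. So in both cases $\rho(x,y)=\|\Psi_x-\Psi_y\|^2$ for a map $\Psi$ into a Hilbert space with $\Psi_o=0$. Then

$$\rho(x,y)-\rho(x,o)=\|\Psi_y\|^2-2\langle\Psi_x,\Psi_y\rangle .$$

On the ball we have $\|\Psi_x\|^2\le R$, and the claim follows from (1). □

Thus every metric induced by a kernel is among the competitors in Theorem 1. So is the $\ell_1$ distance, whose square root is Hilbertian.

### 3.2 The Schatten 4-norm

Estimate (2) requires bounded operator norms. We obtain them by rescaling the two factors of a product at each spectral level.

**Lemma 1** *Let $\Lambda\ge1$ and $J=\lceil\log_2(2d\Lambda)\rceil$. To Hermitian $2d\times2d$ matrices $A,B$ with $\|A\|_4,\|B\|_4\le1$ one can assign a $2d\times2dJ$ matrix $S$, depending only on $A$, and a $2dJ\times2d$ matrix $T$, depending only on $B$, such that*

$$\|S\|_2\le1,\qquad\|T\|_\infty\le3\Lambda,\qquad\|AB-ST\|_2\le2/\Lambda .$$

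**Proof** Let $S$ be the block row and $T$ the block column with blocks

$$S_j=2^{-j}A\,\mathbf 1\{2^{-j}<|A|\le2^{1-j}\},\qquad T_j=2^jB\,\mathbf 1\{|B|\le2^{1-j}\Lambda\},\qquad 1\le j\le J .$$

The indicators denote spectral projections. Then $\|S\|_2^2\le\operatorname{tr}A^4\le1$, and summing a geometric series gives $T^*T=\sum_jT_j^2\le\frac{16}3\Lambda^2I$.

Let $(\alpha_s,e_s)$ and $(\beta_t,f_t)$ be the eigenvalues and orthonormal eigenvectors of $A$ and $B$. The product $ST$ consists of some of the orthogonal terms of $AB=\sum_{s,t}\alpha_s\beta_t\,e_se_s^*f_tf_t^*$. Hence

$$\|AB-ST\|_2^2=\sum_{\text{omitted }(s,t)}\alpha_s^2\beta_t^2\,|\langle e_s,f_t\rangle|^2 .$$

An omitted pair satisfies $|\alpha_s|\le2^{-J}$ or $|\alpha_s|<|\beta_t|/\Lambda$. The numbers $|\langle e_s,f_t\rangle|^2$ form a doubly stochastic matrix. So pairs of the first kind contribute at most $2d\cdot4^{-J}\le\Lambda^{-2}$, and pairs of the second kind at most $\Lambda^{-2}\sum_t\beta_t^4\le\Lambda^{-2}$. □

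**Proposition 2** *The distance of $N_\lambda$ satisfies $r_n\le C(\log(dn)/n)^{1/24}$.*

**Proof** By translation and scaling it suffices to treat the unit ball, with $o=0$. Put $\delta=(\log(dn)/n)^{1/6}$. We may assume $\delta\le1$, and we take $\Lambda=1/\delta$ in Lemma 1.

Associate with $x$ the Hermitian matrix $A=2^{-1/4}\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$, and with $y$ the corresponding matrix $B$. This preserves the 4-norm, and

$$\|x-y\|_4^4=\operatorname{tr}\big(A^4-4A^3B+4A^2B^2+2ABAB-4AB^3+B^4\big).$$

By (1), the traces of $A^4$, $A^2B^2$ and $B^4$ each have $\mathcal R\le n^{-1/2}$. In the other three terms we replace $AB$ by $ST$. Since $A^2$, $B^2$ and $AB$ have Frobenius norm at most 1, this changes each term by at most $C\delta$. We bound the resulting expressions separately.

- The term $\operatorname{tr}(S\cdot TB^2)$ is an inner product with $\|S\|_2\le1$ and $\|TB^2\|_2\le3\Lambda$. By (1), $\mathcal R\le3\Lambda/\sqrt n$.
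- In $\operatorname{tr}(A^2S\cdot T)$ we have $\|A^2S\|_1\le1$. By (2), $\mathcal R\le C\Lambda\delta^3$.
- For fixed $B$, the bilinear form $(S,S')\mapsto\operatorname{tr}(STS'T)$ acts on a Euclidean space of dimension $4d^2J$ and has norm at most $9\Lambda^2$. Applying (2) to the matrices of these forms gives $\mathcal R\le C\Lambda^2\delta^3$ for $\operatorname{tr}(STST)$.

Next, $\lambda^2\|x-y\|_2^2$ is the inner product of a vector depending on $x$ with a vector depending on $y$, both of bounded norm. Taking tensor squares shows that the same holds for $\lambda^4\|x-y\|_2^4$, so (1) applies. Altogether, $\mathcal R(N_\lambda(x-y)^4)\le C\delta$.

The function $t\mapsto\max(t,\delta)^{1/4}-\delta^{1/4}$ vanishes at 0, is $\delta^{-3/4}$-Lipschitz, and is within $\delta^{1/4}$ of $t^{1/4}$. Composition with an $\ell$-Lipschitz function vanishing at 0 multiplies $\mathcal R$ by at most $2\ell$ [13, Theorem 4.12]. Therefore $\mathcal R(N_\lambda(x-y))\le C\delta^{1/4}$. Subtracting $N_\lambda(x)$ adds at most $n^{-1/2}$. □

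Propositions 1 and 2 prove the converse part of Theorem 1.

## 4 Sets of large capacity

### 4.1 Codes

We use the following form of local decodability.

**Definition 2** *A $k$-query code with $n$ bits and length $q$ consists of a set $\Omega$ of size $q$, functions $c_\sigma:\Omega\to\{\pm1\}$ for $\sigma\in\{\pm1\}^n$, and permutations $\pi_{i,l}$ of $\Omega$ for $i\le n$ and $l\in\mathbb Z_k$. We require that*

$$h_{\sigma,i}(\omega)=\prod_{l\in\mathbb Z_k}c_\sigma(\pi_{i,l}\,\omega)$$

*equals $1$ everywhere if $\sigma_i=1$, and equals $-1$ on exactly half of $\Omega$ if $\sigma_i=-1$.*

The next lemma puts two known constructions into this form.

**Lemma 2** *(i) For a suitable $c_0>0$ and all large $d$, there is a 3-query code with at least $L(d)$ bits and length at most $\exp(C\sqrt{\log d})$.*

*(ii) Let $K\ge4$ be a power of two and $t$ a positive integer. There is a $(K-1)$-query code with at least $((K-1)/t)^t$ bits and length $K^{t+1}$.*

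**Proof** For a finite field $\mathbb F$ of characteristic 2, let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. If $b\ne0$, then $\chi(ab)=-1$ for exactly half of all $a\in\mathbb F$.

(i) Let $\Gamma=\{1,147,365\}\subset\mathbb Z_{511}$. We use two facts from [6], the first of which is due to Grolmusz [9].

- For large $t$ there are $n\ge\exp(c(\log t)^2/\log\log t)$ vectors $u_i\in\mathbb Z_{511}^t$ with $\langle u_i,u_i\rangle=0$ and $\langle u_i,u_j\rangle\in\Gamma$ for $i\ne j$.
- Over $\mathbb F=\mathbb F_{512}$ there are an element $g$ of order 511 and a polynomial $P(T)=\sum_{l\in\mathbb Z_3}\mu_lT^{\nu_l}$, with all $\mu_l\ne0$, such that $P(1)=1$ and $P(g^s)=0$ for $s\in\Gamma$.

For $z\in\mathbb Z_{511}^t$ put $C_\sigma(z)=\sum_{j:\sigma_j=-1}g^{\langle u_j,z\rangle}$. On $\Omega=\mathbb Z_{511}^t\times\mathbb F$ define

$$c_\sigma(z,a)=\chi(aC_\sigma(z)),\qquad\pi_{i,l}(z,a)=(z+\nu_lu_i,\ \mu_la).$$

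Then $h_{\sigma,i}(z,a)=\chi(ab)$, where

$$b=\sum_{j:\sigma_j=-1}g^{\langle u_j,z\rangle}P\big(g^{\langle u_j,u_i\rangle}\big)=\mathbf 1\{\sigma_i=-1\}\,g^{\langle u_i,z\rangle}.$$

This is a code, and $t=\lfloor\sqrt{\log d}\rfloor$ gives the stated parameters.

(ii) This is the Reed–Muller code. Let $\mathbb F=\mathbb F_K$, choose $Q\subset\mathbb F$ of size $\lfloor(K-2)/t\rfloor+1$, and enumerate $Q^t$ as $z_1,\dots,z_n$. By interpolation there is a polynomial $C_\sigma$ of total degree at most $K-2$ with $C_\sigma(z_i)=\mathbf 1\{\sigma_i=-1\}$.

A univariate polynomial of degree at most $K-2$ sums to zero over $\mathbb F$. Thus $\sum_{b\ne0}C_\sigma(z_i+bz)=C_\sigma(z_i)$ for all $z$. On $\Omega=\mathbb F^t\times\mathbb F$, take $c_\sigma(z,a)=\chi(aC_\sigma(z))$ and the $K-1$ permutations $(z,a)\mapsto(z_i+bz,a)$, $b\ne0$. □

### 4.2 From codes to matrices

Given a code, define orthogonal matrices of size $kq$ by

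$$X_\sigma e_{l,\omega}=c_\sigma(\omega)\,e_{l,\omega},\qquad Y_i\,e_{l,\pi_{i,l}\omega}=e_{l+1,\pi_{i,l+1}\omega}\qquad(l\in\mathbb Z_k,\ \omega\in\Omega).$$

**Lemma 3** *The singular values of $X_\sigma\mp Y_i$ are the numbers $|1\mp\zeta|$, where $\omega$ runs through $\Omega$ and $\zeta$ through the solutions of $\zeta^k=h_{\sigma,i}(\omega)$.*

**Proof** We have $X_\sigma\mp Y_i=X_\sigma(I\mp X_\sigma Y_i)$. For each $\omega$, the matrix $X_\sigma Y_i$ preserves the span of the $k$ vectors $e_{l,\pi_{i,l}\omega}$. It acts there as a cyclic shift with signs whose product is $h_{\sigma,i}(\omega)$. This block is orthogonal and has characteristic polynomial $\zeta^k-h_{\sigma,i}(\omega)$. □

For $k=3$, each $\omega$ contributes one of the triples

$$v=(2,1,1),\qquad w=(\sqrt3,\sqrt3,0).$$

If $\sigma_i=1$, then $X_\sigma+Y_i$ has $q$ copies of $v$, and $X_\sigma-Y_i$ has $q$ copies of $w$. If $\sigma_i=-1$, both matrices have $q/2$ copies of each triple. Moreover,

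$$\frac{\|v\|_p^p}{\|w\|_p^p}=\frac{1+2^{p-1}}{3^{p/2}}\tag{3}$$

is strictly convex in $p$ and equals 1 at $p=2$ and $p=4$. It is therefore less than 1 between these values and greater than 1 outside them.

### 4.3 Quantum states and covariance matrices

A *state* is a positive semidefinite matrix of trace one. The *trace distance* between states is $\frac12\|x-y\|_1$. Their *Bures distance* is $\sqrt{2-2F(x,y)}$, where $F(x,y)=\|\sqrt x\sqrt y\|_1$. For real matrices, this is also the 2-Wasserstein distance between the centered Gaussian measures with covariances $x$ and $y$.

We say that balls *shatter* the states $y_1,\dots,y_n$ *with margin* $\gamma$ if there are a radius $R$ and states $x_\sigma$ such that $\sigma_i(R-\rho(x_\sigma,y_i))\ge\gamma$ for all $\sigma$ and $i$.

**Theorem 2** *Let $\rho$ be the trace distance or the Bures distance on $d\times d$ states, and fix $\varepsilon\in(0,1)$. For all large $d$, balls shatter at least $L(d)$ states with margin $1/54$, and at least $d^{1-\varepsilon}$ states with margin $\frac1{24}(\log d)^{-4/\varepsilon}$.*

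**Proof** Take a code with odd $k\ge3$ and $2kq\le d$. To an orthogonal matrix $X$ of size $kq$ assign the isometry $V_X=2^{-1/2}\binom IX$ and the state $V_XV_X^*/(kq)$, padded with zeros. For the states assigned to $X$ and $Y$, the trace distance is $\|X-Y\|_1/(2kq)$, and

$$F=\frac{\|V_X^*V_Y\|_1}{kq}=\frac{\|X+Y\|_1}{2kq}.$$

The means of $|1-\zeta|/2$ over $\zeta^k=1$ and over $\zeta^k=-1$ are, respectively,

$$a=\frac{\cot(\pi/2k)}k,\qquad b=\frac1{k\sin(\pi/2k)} .$$

Now apply Lemma 3 to $X_\sigma$ and $Y_i$. If $\sigma_i=1$, the trace distance is $a$ and, since $k$ is odd, $F=b$. If $\sigma_i=-1$, both quantities equal $(a+b)/2$. The gap between the two cases is

$$\frac{b-a}2=\frac{\tan(\pi/4k)}{2k}\ge\frac1{3k^2}.$$

Since $F\ge a\ge1/2$, the gap in the Bures distance is at least as large. So the states assigned to the $Y_i$ are shattered with margin $1/(6k^2)$ in both metrics.

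Lemma 2(i) gives the first claim. For the second, let $K$ be the least power of two that is at least $(\log d)^{2/\varepsilon}$, and let $t$ be maximal with $2K^{t+2}\le d$. Then $t\le\log d\le K^{\varepsilon/2}$. The code of Lemma 2(ii) therefore has at least $(K^{1-\varepsilon/2}/2)^t\ge d^{1-\varepsilon}$ bits when $d$ is large. □

The statements about $N$ qubits are the case $d=2^N$.

## 5 Comparing all metrics of small capacity

It remains to show that no change of metric avoids these examples. We express small capacity by linear inequalities, so that we can average the metric until it becomes a unitarily invariant norm. The codes then yield a functional equation for this norm.

### 5.1 A linear consequence of small capacity

Consider points $x_\sigma$, $\sigma\in\{\pm1\}^n$, and $y_1,\dots,y_n$ in a metric space. In this section $E$ denotes the mean over independent uniform $\sigma$ and $i$, and $\bar\sigma=\frac1n\sum_j\sigma_j$.

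**Definition 3** *A metric $\rho$ is $(n,\eta)$-balanced if every such configuration satisfies*

$$\big|E\,(\sigma_i-\bar\sigma)\,\rho(x_\sigma,y_i)\big|\le\eta\,E\,\rho(x_\sigma,y_i).\tag{4}$$

**Lemma 4** *Every metric $\rho$ is $(n,\eta)$-balanced with $\eta=8\sqrt{r_n(\rho)+n^{-1/2}}$.*

**Proof** Let $M=E\rho(x_\sigma,y_i)$, which we may assume positive. Choose $o$ among the $y_i$ with $E\rho(x_\sigma,o)\le M$. Then $E\rho(y_i,o)\le2M$. The function

$$g(x,y)=\rho(x,y)-\rho(x,o)-\rho(y,o)$$

satisfies $|g(x,y)|\le2\min\{\rho(x,o),\rho(y,o)\}$. The weight $\sigma_i-\bar\sigma$ has mean zero in $i$ for fixed $\sigma$, and in $\sigma$ for fixed $i$. So replacing $\rho$ by $g$ does not change the left side of (4).

For $K>0$, move every point outside the ball of radius $KM$ around $o$ to $o$, where $g$ vanishes. By Markov's inequality, this affects a fraction at most $1/K$ of the $x_\sigma$ and at most $2/K$ of the $y_i$. Since $\sigma$ and $i$ are independent and $|\sigma_i-\bar\sigma|\le2$, the left side changes by at most

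$$2\Big(\frac1K\cdot4M+\frac2K\cdot2M\Big)=\frac{16M}K .$$

For the new configuration, the left side equals

$$\big|E(\sigma_i-\bar\sigma)\big(\rho(x_\sigma,y_i)-\rho(x_\sigma,o)\big)\big|\le KM\big(r_n(\rho)+E|\bar\sigma|\big).$$

Use $E|\bar\sigma|\le n^{-1/2}$ and optimize over $K$. □

Suppose that $\rho(x_\sigma,y_i)$ takes one value $a>0$ whenever $\sigma_i=1$, and one value $b>0$ whenever $\sigma_i=-1$. Then (4) reads $(1-1/n)|a-b|\le\eta(a+b)$. For $n\ge2$ and $\eta\le1/4$ this gives

$$|\log(a/b)|\le5\eta.\tag{5}$$

### 5.2 From a metric to a norm

**Lemma 5** *Suppose that the unit ball of a unitarily invariant norm $\|\cdot\|$ on $M_d$ embeds with distortion $D$ into an $(n,\eta)$-balanced metric space. Then there is a unitarily invariant norm $N$ with $\|\cdot\|\le N\le D\|\cdot\|$ whose distance is $(n,\eta)$-balanced.*

**Proof** Let $\mathcal K$ be the set of $(n,\eta)$-balanced metrics $\rho'$ on $M_d$ with $\|x-y\|\le\rho'(x,y)\le D\|x-y\|$. Condition (4) consists of linear inequalities, each involving finitely many distances. Hence $\mathcal K$ is convex, and compact for pointwise convergence.

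The set $\mathcal K$ is not empty. Indeed, if $\Phi$ is the given embedding, then $j\rho(\Phi(x/j),\Phi(y/j))$ is defined for each pair $x,y$ once $j$ is large. Its limit along a free ultrafilter belongs to $\mathcal K$.

By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Applying this to translations shows that the translation invariant members of $\mathcal K$ form a nonempty compact convex set. Apply the theorem again on that set, to the maps $\rho'\mapsto s^{-1}\rho'(s\,\cdot,s\,\cdot)$ with $s>0$. We obtain a member of $\mathcal K$ of the form $N'(x-y)$, where $N'$ is positively homogeneous, subadditive and continuous.

Finally, let $N(x)$ be the Haar average of $N'(uxv)$ over unitaries $u,v$. This is a unitarily invariant norm, and its distance lies in $\mathcal K$. □

For a unitarily invariant norm $N$, let $\varphi_N(k)$ be the norm of an orthogonal projection of rank $k$. As for any symmetric norm, $\varphi_N(k)$ is nondecreasing and $\varphi_N(k)/k$ is nonincreasing. If $s_1\ge\dots\ge s_d$ are the singular values of $x$, then

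$$\max_ks_k\varphi_N(k)\le N(x)\le(1+\log_2d)\max_ks_k\varphi_N(k).\tag{6}$$

The first inequality is monotonicity. The second follows by grouping the indices into the blocks $[2^j,2^{j+1})$. Thus it suffices to determine $\varphi_N$.

### 5.3 The functional equation

**Proposition 3** *Let $d\to\infty$ along some sequence. For each $d$, let $n$ be the number of bits of the code in Lemma 2(i). Let $N^{(d)}$ be a unitarily invariant norm on $M_d$ whose distance is $(n,\eta_d)$-balanced, where $\eta_d\to0$. Write $\varphi_d=\varphi_{N^{(d)}}$ and normalize $\varphi_d(1)=1$. Then there is $\beta\in[0,1/4]$ such that, along a subsequence,*

$$\varphi_d(k)=d^{o(1)}\max\{k^{1/4},\,d^{-\beta}k^{1/2}\}\qquad\text{uniformly for }1\le k\le d .$$

**Proof** On $[0,1]$, consider the functions $\psi_d(s)=\log\varphi_d(\lfloor d^s\rfloor)/\log d$. They are nondecreasing, vanish at 0, and satisfy $|\psi_d(s)-\psi_d(s')|\le|s-s'|+C/\log d$. So a subsequence converges uniformly to a nondecreasing 1-Lipschitz function $\psi$ with $\psi(0)=0$. We must show that $\psi(s)=\max\{s/4,\,s/2-\beta\}$.

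*Step 1: exchanging the triples.* Let $q=d^{o(1)}$ be the length of the code. For a nonzero vector $f$ with nonnegative entries, let $N[f]$ be the $N^{(d)}$-norm of $\operatorname{diag}(f)\otimes I_q$, padded with zeros.

Suppose that $f$ has at most $d/(3q)$ entries. Apply (5) to the configuration

$$x_\sigma=\operatorname{diag}(f)\otimes X_\sigma,\qquad y_i=\operatorname{diag}(f)\otimes Y_i ,$$

and then to the same configuration with $-Y_i$ in place of $Y_i$. By Section 4.2, the distances for $\sigma_i=1$ are $N[f\otimes w]$ and $N[f\otimes v]$, respectively. The distance for $\sigma_i=-1$ is the same in both configurations. Hence

$$\big|\log N[f\otimes v]-\log N[f\otimes w]\big|\le10\eta_d.\tag{7}$$

*Step 2: tensor powers.* Fix $s\in(0,1)$, and let $\tau>0$ satisfy $\tau\log2<s$ and $s+\tau\log(3/2)<1$. Put $t=\lfloor\tau\log d\rfloor$ and $k=\lfloor d^{s-\tau\log2}\rfloor$, and let $\mathbf 1_k$ be the vector of $k$ ones. For large $d$ we have $3^tkq\le d$. So (7) allows us to exchange $t$ factors one at a time:

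$$\big|\log N[\mathbf 1_k\otimes v^{\otimes t}]-\log N[\mathbf 1_k\otimes w^{\otimes t}]\big|\le10\eta_dt=o(\log d).\tag{8}$$

The second norm equals $3^{t/2}\varphi_d(2^tkq)$. The vector $v^{\otimes t}$ has the entry $2^j$ with multiplicity $\binom tj2^{t-j}$. By monotonicity and the triangle inequality, the first norm is therefore within a factor $t+1$ of

$$\max_{0\le j\le t}\ 2^j\,\varphi_d\Big(\tbinom tj2^{t-j}kq\Big).$$

Let $h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, so that $\log\binom tj=t\,h(j/t)+O(\log t)$ uniformly in $j$. Divide (8) by $\log d$ and pass to the limit. We obtain

$$\psi(s)=\max_{0\le\theta\le1}\big[\tau a(\theta)+\psi(s+\tau b(\theta))\big],\tag{9}$$

where $a(\theta)=\theta\log2-\frac12\log3$ and $b(\theta)=h(\theta)-\theta\log2$. This holds for every $s\in(0,1)$ and all sufficiently small $\tau>0$.

*Step 3: the possible slopes.* Define $H(\xi)=\max_\theta[a(\theta)+\xi b(\theta)]$. Then $H(0)=\log(2/\sqrt3)>0$. The identity $\max_\theta[h(\theta)+\theta z]=\log(1+e^z)$ gives

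$$H(1/p)=\frac1p\log\frac{1+2^{p-1}}{3^{p/2}} .$$

By (3), the only zeros of $H$ in $[0,1]$ are $1/4$ and $1/2$, and $H$ is negative between them.

At a point where $\psi$ is differentiable, subtract $\psi(s)$ in (9), divide by $\tau$ and let $\tau\to0$. Since $b$ is bounded, this gives $H(\psi'(s))=0$. Hence $\psi'\in\{1/4,1/2\}$ almost everywhere.

*Step 4: the order of the slopes.* We claim that $\psi$ is convex. Otherwise its graph lies strictly above one of its chords at some point. The slope $\xi$ of this chord belongs to $[1/4,1/2]$. It is not an endpoint of that interval, since $\psi$ would then coincide with the chord.

The function $\psi(s)-\xi s$ has a local maximum at some $s\in(0,1)$. At this point, $\psi(s+\tau b(\theta))\le\psi(s)+\tau\xi b(\theta)$ for all $\theta$ when $\tau$ is small. Then (9) gives $0\le\tau H(\xi)<0$, a contradiction.

Thus $\psi$ has slope $1/4$ on some interval $[0,s_0]$ and slope $1/2$ on $[s_0,1]$. This is the claim, with $\beta=s_0/4$. □

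### 5.4 Proof of the main result

**Proof** [Theorem 1] The converse part was proved in Section 3.

(b) Suppose the assertion fails for some $\varepsilon$. Then there is a sequence of counterexamples with $\gamma\to0$ and $d\to\infty$. The code of Lemma 2(i) has $n\ge L(d)\ge m_\rho(\gamma)$ bits, so $r_n(\rho)\le\gamma$.

Lemmas 4 and 5 give norms $N^{(d)}$ with $\operatorname{dist}(\|\cdot\|,N^{(d)})\le D$ which, after rescaling, satisfy the assumptions of Proposition 3. Put $\lambda=d^{-\beta}$. Since $\varphi_{N_\lambda}(k)=(k+\lambda^4k^2)^{1/4}$, that proposition and (6) show that $\operatorname{dist}(N^{(d)},N_\lambda)=d^{o(1)}$ along a subsequence. Hence $\operatorname{dist}(\|\cdot\|,N_\lambda)\le Dd^{o(1)}$, a contradiction.

(a) Let $n=\lfloor\frac\varepsilon2\log_2d\rfloor$ and $q=2^{n-1}$. For small $\gamma$ and large $d$, Lemmas 4 and 5 give a unitarily invariant norm $N$ with $\operatorname{dist}(\|\cdot\|,N)\le D$ whose distance is $(n,\eta)$-balanced for $\eta=\varepsilon/20$.

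We use the standard commuting and anticommuting matrices, which also show the instability of matrix algebras in model theory [7]. On the basis indexed by $z\in\mathbb F_2^n$, let

$$X_\sigma e_z=\Big(\prod_j\sigma_j^{z_j}\Big)e_z ,$$

and let $Y_i$ flip the $i$-th bit of $z$. The matrix $X_\sigma-Y_i$ splits into $q$ blocks of size two. Each block has singular values $(2,0)$ if $\sigma_i=1$, and $(\sqrt2,\sqrt2)$ if $\sigma_i=-1$.

Put $u(k)=\log(\varphi_N(k)/\sqrt k)$. Tensoring the configuration with $I_k$ and applying (5) gives

$$|u(2kq)-u(kq)|\le5\eta\qquad\text{whenever }2kq\le d .$$

The monotonicity properties of $\varphi_N$ also give $|u(k)-u(k')|\le\frac12|\log(k/k')|$. Therefore

$$\max u-\min u\le\tfrac12\log q+5\eta\log_2d+\log2\le\tfrac23\varepsilon\log d+\log2 .$$

By (6), $\operatorname{dist}(N,\|\cdot\|_2)\le2(1+\log_2d)^2d^{2\varepsilon/3}$, which is at most $d^\varepsilon$ for large $d$. □

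**Proof** [Corollary 1] For $\lambda\le d^{-1/4}$, all the norms $N_\lambda$ agree within a factor $2^{1/4}$. So we may write $\lambda=d^{-s_0/4}$ with $s_0\in[0,1]$.

By (6), $\operatorname{dist}(\|\cdot\|_p,N_\lambda)=d^{\kappa+o(1)}$ uniformly in $s_0$, where $\kappa$ is the oscillation on $[0,1]$ of

$$s\mapsto\max\{s/4,\ s/2-s_0/4\}-s/p .$$

For $p\le2$ this oscillation is smallest at $s_0=0$, and for $p\ge4$ at $s_0=1$. For $2<p<4$ it equals

$$\max\big\{(\tfrac1p-\tfrac14)s_0,\ (\tfrac12-\tfrac1p)(1-s_0)\big\},$$

which is smallest when the two terms agree. In each case the minimum is $\kappa_p$. The lower bound now follows from Theorem 1(b), applied with a smaller $\varepsilon$. □

## 6 Conclusion and perspectives

For matrix data we have compared classification from distances with the SVM, allowing any change of metric beforehand. If the sample size is to be independent of the dimension on every ball, general metrics approximate a unitarily invariant norm no better than the Frobenius distance does, up to a factor $d^\varepsilon$. With a logarithmic sample size they gain the Schatten 4-norm and its combinations with the Frobenius norm. There is no further gain up to $L(d)$ examples.

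These restrictions concern classifiers built from distances. For $1<p<\infty$, the Schatten classes have nontrivial type [18], so linear functionals on them have dimension-free capacity. For such $p$ other than 2 and 4, two isometric embeddings of the same metric space thus lead to a bounded and to a superpolylogarithmic sample size. This makes quantitative the observation in [10] that the capacity may depend on the embedding.

The exact sample size of the trace distance at a constant margin remains open, between $L(d)$ and order $d^2$. By the proof of Theorem 2, an upper bound $d^{o(1)}$ would exclude 3-query codes of polynomial length in the sense of Definition 2. As far as we know, this is beyond the present lower bounds for locally decodable codes.
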